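\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace,float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}
\onehalfspacing

\title{A Fourth-Root Accuracy Limit for the Xu--Xuan Minimax Algorithm with Inexact Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax algorithm of Xu and Xuan solves its quadratic programs up to a gap tolerance $\delta$, but their analysis assumes exact solutions. In this paper, we determine the accuracy that this tolerance guarantees when the Armijo constant $c$ is at most the backtracking factor $\sigma$, as it is by default. Over all problem sizes, the worst stationarity residual at an accumulation point whose active gradients have norm at most $1$ is $(1+o(1))\sqrt{c/(1-c)}\,\delta^{1/4}$ as $\delta\to0$. The classical line search guarantees $2\delta^{1/2}$. The worst case is approached on quadratics with identity Hessian, by cold-started active set and Frank--Wolfe solvers, from almost every point of an open set. For $N\ge3$ functions of $n\ge N$ variables, the worst-case exponent is $1/4$ if $(N-1)c>\sigma$ and $1/2$ otherwise.
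\end{abstract}

\section{Introduction}

When training data come from several sources with different distributions, a small average loss says little about the worst source. For this reason, Xu and Xuan~\cite{xx19} fit a model by minimizing the largest of the group means,
$$\min_{x\in\R^n}\max_{1\le j\le N}f_j(x),\qquad f_j(x)=\frac1{n_j}\sum_{l=1}^{n_j}\mathrm{loss}(x;z_{jl}).$$

In~\cite{xx25}, they gave an algorithm for such problems. Each iteration obtains a direction from a quadratic program (QP), solved with gap tolerance $\delta=10^{-7}$. The step is then multiplied by $\sigma=1/2$ until it achieves a fraction $c=1/2$ of the decrease predicted by the directional derivative. Their convergence analysis takes the QP solution to be exact, and so leaves open what the algorithm achieves as stated.

Earlier work suggests an accuracy of order $\sqrt\delta$. The direction is that of Pshenichnyi's linearization method, whose classical line search uses the decrease of the linearized problem instead of the directional derivative \cite{psh,han,be}. Related methods are known to tolerate inexact subproblems \cite{blpp,dp}. In particular, in the prox-linear analysis of Drusvyatskiy and Paquette~\cite{dp}, an error $\delta$ in the subproblem costs $O(\sqrt\delta)$ in the stationarity residual. It is also known that steepest descent can jam at a kink \cite{wolfe75}, and Asl and Overton~\cite{ao} gave an example with an inexact line search that is stable under changes of the starting point. Those failures come from directions that ignore the nearly active functions, which is the defect that the QP is meant to remove.

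In this paper, we show that the worst-case accuracy of the algorithm is of order $\delta^{1/4}$, and we find the constant. Throughout this summary, $c\le\sigma$. For continuously differentiable $f_j$, every accumulation point has residual at most
$$\sqrt{\frac{c\,\Gamma}{1-c}}\;\delta^{1/4}+2\sqrt\delta,$$
where $\Gamma$ is the largest norm of an active gradient there (Theorem~\ref{th:upper}). No smaller leading constant is valid for all problem sizes (Theorems~\ref{th:solvers} and~\ref{th:main}). The examples are quadratics with identity Hessian, and the QP is solved by an active set or Frank--Wolfe method started from the largest loss. Every direction leads to within $\sqrt\delta$ of the minimizer, but the line search refuses to follow it. With the default constants, nine quadratics on $\R^4$ with gradients of size $10^4$ make the iterates converge to a point at distance about $1$ from the minimizer. For $n\ge N\ge3$, we also prove that the accuracy $O(\sqrt\delta)$ is guaranteed exactly when $(N-1)c\le\sigma$. Our proofs do not use the convergence theorems of \cite{xx25}.

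\section{Preliminaries}

We study the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\Phi(x),\qquad \Phi(x)=\max_{1\le j\le N}f_j(x),
\end{equation}
under the two hypotheses of \cite{xx25}.

\textbf{(H1)} Every $f_j$ is bounded below.

\textbf{(H2)} Every $f_j$ is differentiable, with a uniformly continuous gradient.

All our examples satisfy both. The upper bounds use only $f_j\in C^1(\R^n)$. Denote
$$\Lambda(x)=\{j\mid f_j(x)=\Phi(x)\},\qquad \Gamma(x)=\max_{j\in\Lambda(x)}\|\nabla f_j(x)\|,$$
$$l_j(x;p)=f_j(x)+\langle\nabla f_j(x),p\rangle,\qquad \Delta(x;p)=\Phi(x)-\max_{1\le j\le N}l_j(x;p).$$
The standard formula for the directional derivative gives
\begin{equation}\label{dd}
\Phi'(x;p)=\max_{j\in\Lambda(x)}\langle\nabla f_j(x),p\rangle\le-\Delta(x;p).
\end{equation}

For $\lambda$ in the unit simplex of $\R^N$, set $p(x;\lambda)=-\sum_j\lambda_j\nabla f_j(x)$. The QP of \cite{xx25} is
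\begin{equation}\label{qp}
\min_\lambda\ \frac12\|p(x;\lambda)\|^2-\sum_j\lambda_jf_j(x)\qquad\text{s.t. }\sum_j\lambda_j=1,\ \lambda_j\ge0.
\end{equation}
It is dual to the minimization of $\max_jl_j(x;p)+\frac12\|p\|^2$ over $p\in\R^n$. The duality gap at $\lambda$ and $p=p(x;\lambda)$ is
\begin{equation}\label{gap}
\gap(x;\lambda)=\max_jl_j(x;p)-\sum_j\lambda_jl_j(x;p).
\end{equation}
It vanishes exactly at the solutions $\lambda^*$ of \eqref{qp}. For each of them, $p(x;\lambda^*)$ is the unique primal solution, which we denote by $p^*(x)$.

\begin{definition}
A vector $\lambda$ in the simplex is \textbf{admissible} at $x$ if $\gap(x;\lambda)\le\delta$. The \textbf{residual} at $x$ is $r(x)=\|p^*(x)\|$.
\end{definition}

\begin{remark}
The residual is the usual stationarity measure for \eqref{problem}: $r(x)=0$ if and only if $\Phi'(x;d)\ge0$ for all $d$. The gap bounds the objective errors of both the QP and its primal. Thus our lower bounds remain valid if the tolerance is read as a bound on either of these errors.
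\end{remark}

\begin{lemma}\label{lem:qp}
Let $\lambda$ be admissible at $x$, and write $p=p(x;\lambda)$ and $p^*=p^*(x)$. Then
$$\|p-p^*\|\le\sqrt\delta,\qquad \Delta(x;p)\ge\langle p^*,p\rangle-\delta,\qquad \Delta(x;p^*)\ge\|p^*\|^2.$$
\end{lemma}

\begin{proof}
Set $\varepsilon=\Phi(x)-\sum_j\lambda_jf_j(x)\ge0$, and define $\varepsilon^*\ge0$ in the same way from a solution $\lambda^*$. By \eqref{gap},
$$\Delta(x;p)\ge\varepsilon+\|p\|^2-\delta,\qquad \Delta(x;p^*)=\varepsilon^*+\|p^*\|^2.$$
This gives the third claim. Since a maximum dominates every average,
$$\Delta(x;p^*)\le\varepsilon+\langle p,p^*\rangle,\qquad \Delta(x;p)\le\varepsilon^*+\langle p^*,p\rangle.$$
Hence $\varepsilon\ge\varepsilon^*+\|p^*\|^2-\langle p,p^*\rangle$, and
$$\varepsilon^*+\langle p^*,p\rangle\ \ge\ \Delta(x;p)\ \ge\ \varepsilon^*+\langle p^*,p\rangle+\|p-p^*\|^2-\delta.$$
The first two claims follow.
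\end{proof}

\begin{lemma}\label{lem:descent}
Suppose $r(\bar x)>2\sqrt\delta$. Then there are a ball $D$ centered at $\bar x$ and constants $b,C>0$ such that, for every $x\in D$ and every $\lambda$ admissible at $x$, the vector $p=p(x;\lambda)$ satisfies
$$\Delta(x;p)\ge b,\qquad C^{-1}\le\|p\|\le C.$$
\end{lemma}

\begin{proof}
Write $r=r(\bar x)$. If $\lambda$ is admissible at $\bar x$, then Lemma~\ref{lem:qp} gives
$$\Delta(\bar x;p(\bar x;\lambda))\ge r(r-\sqrt\delta)-\delta>0.$$
If no $D$ and $b$ existed, there would be points $x_i\to\bar x$ with admissible vectors $\lambda^i$ such that $\limsup_i\Delta(x_i;p(x_i;\lambda^i))\le0$. By continuity, a limit point of $\{\lambda^i\}$ would be admissible at $\bar x$ and would violate the above inequality. The bounds on $\|p\|$ follow because the gradients are bounded on $D$ and $\Delta(x;p)\le\Gamma(x)\|p\|$.
\end{proof}

The next lemma is a form of the total sensitivity bound of Langberg and Schulman~\cite{ls}.

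\begin{lemma}\label{lem:auerbach}
Let $P$ be a bounded random vector in $\R^n$. If finitely many random variables $X_j=\langle v_j,P\rangle$ are nonnegative, then
$$\E\max_jX_j\le n\max_j\E X_j.$$
\end{lemma}

\begin{proof}
The variables $\langle v,P\rangle$, $v\in\R^n$, form a subspace of $L^1$ of dimension $q\le n$. By Auerbach's lemma, it has a basis $Y_1,\dots,Y_q$ of unit vectors whose coordinate functionals have norm one. Hence $X_j\le(\E X_j)\sum_i|Y_i|$ almost surely. Take the maximum over $j$ and then the expectation.
\end{proof}

\section{Algorithm}

We restate the algorithm of \cite{xx25} with general parameters.

\renewcommand{\thealgorithm}{X}
\begin{algorithm}[H]
\caption{The Xu--Xuan algorithm}
\begin{algorithmic}[1]
\State Choose $x_0\in\R^n$, $\delta>0$ and $c,\sigma\in(0,1)$
\For{$k=0,1,2,\dots$}
\State Find $\lambda^k$ admissible at $x_k$ and set $p_k=p(x_k;\lambda^k)$
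\If{$\Phi'(x_k;p_k)\ge0$}
\State Set $x_{k+1}=x_k$
\Else
\State Let $\alpha_k$ be the first $\alpha\in\{1,\sigma,\sigma^2,\dots\}$ for which $t=\alpha/\|p_k\|$ satisfies
\begin{equation}\label{test}
\Phi(x_k+tp_k)<\Phi(x_k)+ct\,\Phi'(x_k;p_k)
\end{equation}
\State Set $t_k=\alpha_k/\|p_k\|$ and $x_{k+1}=x_k+t_kp_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
A \textbf{run} is any sequence that the algorithm can generate. The choice $x_0=0$ in \cite{xx25} amounts to a translation. The null step is taken there only when $p_k=0$. We extend it to all nondescent directions, since otherwise the line search need not terminate when $\delta>0$. For a descent direction it terminates because $c<1$. Null steps do not occur in our $\delta^{1/4}$ examples.
\end{remark}

\begin{remark}\label{rem:solvers}
We consider two concrete QP solvers. Both start at the vertex of the simplex belonging to a largest $f_j(x_k)$, and both stop at the first admissible $\lambda$. While $\lambda$ is not admissible, they select an index $j'$ that maximizes $l_{j'}(x_k;p(x_k;\lambda))$.

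The \textbf{active set solver} (compare \cite{wolfe76}) adds $j'$ to its working set, which initially consists of the starting index. It then solves \eqref{qp} exactly among vectors supported on that set.

The \textbf{Frank--Wolfe solver} \cite{fw,jaggi} moves its $i$th iterate, $i\ge1$, the fraction $2/(i+2)$ of the way to the vertex $j'$.
\end{remark}

\begin{remark}
By the \textbf{classical line search} we mean the variant in which $\Phi'(x_k;p_k)$ is replaced by $-\Delta(x_k;p_k)$, both in the condition for a null step and in \eqref{test}.
\end{remark}

\section{Convergence Analysis}

In this section, we bound the residual at accumulation points. The first theorem turns a jammed run into one inequality for a random direction.

\begin{theorem}\label{th:average}
Let $\bar x$ be an accumulation point of a run, with $r(\bar x)>2\sqrt\delta$. Then $x_k\to\bar x$. Moreover, there is a random vector $\lambda$, almost surely admissible at $\bar x$, such that the slopes
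$$a_j(\lambda)=-\langle\nabla f_j(\bar x),p(\bar x;\lambda)\rangle,\qquad j\in\Lambda(\bar x),$$
satisfy
\begin{equation}\label{average}
\sigma\max_j\E a_j+(1-\sigma)\,\E\min_ja_j\le c\,\E\max_ja_j.
\end{equation}
\end{theorem}

\begin{proof}
All maxima and minima below are over $\Lambda=\Lambda(\bar x)$. The values $\Phi(x_k)$ are nonincreasing and tend to $\Phi(\bar x)$. We first use a standard capture argument (compare \cite{ama}). Take $D,b,C$ from Lemma~\ref{lem:descent}. If $x_k\in D$, then by \eqref{dd} the step is not null, and
$$\Phi(x_k)-\Phi(x_{k+1})\ge cb\,t_k\ge\frac{cb}{C}\|x_{k+1}-x_k\|.$$
There is an index $k$ for which
$$\|x_k-\bar x\|+\frac C{cb}\big(\Phi(x_k)-\Phi(\bar x)\big)$$
is less than the radius of $D$. By induction, all later iterates lie in $D$. Hence their step sizes $t_k$ are summable, $\alpha_k\to0$ and $x_k\to\bar x$.

For large $k$, the trial point $y_k=x_k+\sigma^{-1}t_kp_k$ was therefore rejected. Since $y_k\to\bar x$, both $\Lambda(x_k)$ and $\Lambda(y_k)$ are eventually contained in $\Lambda$. By continuity of the gradients, for $j\in\Lambda$ and $0\le t\le t'\le t_k/\sigma$,
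\begin{equation}\label{taylor}
f_j(x_k+tp_k)-f_j(x_k+t'p_k)=(t'-t)\big(a_j(\lambda^k)+o(1)\big),
\end{equation}
where $o(1)$ tends to zero as $k\to\infty$, uniformly in $t,t'$. Similarly,
$$\Phi'(x_k;p_k)\ge-\max_ja_j(\lambda^k)+o(1).$$
Choose $i\in\Lambda(y_k)$. Using \eqref{taylor} and then the failure of \eqref{test} at $y_k$, we obtain
\begin{align*}
\Phi(x_{k+1})&\ge f_i(x_{k+1})=\Phi(y_k)+(\sigma^{-1}-1)t_k\,a_i(\lambda^k)+o(t_k)\\
&\ge\Phi(x_k)-c\sigma^{-1}t_k\max_ja_j(\lambda^k)+(\sigma^{-1}-1)t_k\min_ja_j(\lambda^k)+o(t_k).
\end{align*}
Multiply by $\sigma$ and sum over $k\ge K$. With $L_K=\sum_{k\ge K}t_k$, this gives
$$\sigma\big(\Phi(x_K)-\Phi(\bar x)\big)+(1-\sigma)\sum_{k\ge K}t_k\min_ja_j(\lambda^k)\le c\sum_{k\ge K}t_k\max_ja_j(\lambda^k)+o(L_K).$$
On the other hand, \eqref{taylor} shows that for every $j\in\Lambda$,
$$\Phi(x_K)-\Phi(\bar x)\ge f_j(x_K)-f_j(\bar x)=\sum_{k\ge K}t_k\,a_j(\lambda^k)+o(L_K).$$
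Thus \eqref{average} holds, up to an error that tends to zero as $K\to\infty$, for the probability measure with mass $t_k/L_K$ at $\lambda^k$, $k\ge K$. The simplex is compact, so these measures have a weakly convergent subsequence. Its limit satisfies \eqref{average}. The limit is concentrated on vectors admissible at $\bar x$, because $\limsup_k\gap(\bar x;\lambda^k)\le\delta$.
\end{proof}

For $m\ge2$, denote
$$K_m=\frac{\max\{mc-\sigma,0\}}{(m-1)(1-c)}.$$
Note that $K_m\le c/(1-c)$ when $c\le\sigma$.

\begin{theorem}\label{th:upper}
Suppose $c\le\sigma$ and $m=\min\{n,N-1\}\ge2$. Then every accumulation point $\bar x$ of every run satisfies
$$r(\bar x)\le\sqrt{K_m\Gamma(\bar x)}\;\delta^{1/4}+2\sqrt\delta.$$
\end{theorem}

\begin{proof}
Write $r$, $\Gamma$, $p^*$, $\Lambda$ and $g_j=\nabla f_j(\bar x)$ for the quantities at $\bar x$. We may assume $r>2\sqrt\delta$. Take $\lambda$ from Theorem~\ref{th:average} and set
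$$P=p(\bar x;\lambda),\quad Z=\langle p^*,P\rangle,\quad z=r(r-\sqrt\delta)>2\delta,\quad \beta=1-\frac\delta z\in\Big(\frac12,1\Big).$$
By Lemma~\ref{lem:qp} and \eqref{dd}, we have $\|P-p^*\|\le\sqrt\delta$, $Z\ge z$ and $a_j\ge Z-\delta\ge\beta Z$ for $j\in\Lambda$. Hence the variables
$$X_j=a_j-\beta Z=-\langle g_j+\beta p^*,P\rangle,\qquad j\in\Lambda,$$
are nonnegative. With $R=\max_j\E X_j$ and $S=\E\max_jX_j$, inequality \eqref{average} gives
\begin{equation}\label{key}
(1-c)\beta\,\E Z\le cS-\sigma R.
\end{equation}

We bound $S$ in two ways. For $j\in\Lambda$, Lemma~\ref{lem:qp} gives $\langle g_j,p^*\rangle\le-r^2$, so
$$\|g_j+\beta p^*\|^2\le\Gamma^2-2\beta r^2+\beta^2r^2\le\Gamma^2.$$
Therefore $\max_jX_j\le R+\Gamma\|P-\E P\|$. Since $\E\|P-\E P\|^2\le\E\|P-p^*\|^2\le\delta$,
\begin{equation}\label{first}
S-R\le\Gamma\sqrt\delta.
\end{equation}
Next, we claim that
\begin{equation}\label{second}
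S-mR\le(1-\beta)\,\E Z.
\end{equation}
If $m=n$, this follows from Lemma~\ref{lem:auerbach}. If $|\Lambda|\le m$, it follows from $S\le\sum_j\E X_j$. In the remaining case, $m=N-1$ and all $N$ functions are active. A solution $\lambda^*$ of \eqref{qp} at $\bar x$ then satisfies $\sum_j\lambda_j^*X_j=(1-\beta)Z$. So one of the $N$ terms of $\sum_j\E X_j$ is at most $(1-\beta)\E Z$, and each of the others is at most $R$. This proves \eqref{second}.

If $mc>\sigma$, we use the identity
$$cS-\sigma R=\frac{mc-\sigma}{m-1}(S-R)+\frac{\sigma-c}{m-1}(S-mR),$$
whose last coefficient lies in $[0,1-c]$. If $mc\le\sigma$, we use $cS-\sigma R\le c(S-mR)$ and $c\le1/2\le1-c$. In both cases, \eqref{key}--\eqref{second} give
$$\beta\,\E Z\le K_m\Gamma\sqrt\delta+(1-\beta)\,\E Z.$$
Hence,
$$K_m\Gamma\sqrt\delta\ge(2\beta-1)z=z-2\delta=(r-2\sqrt\delta)(r+\sqrt\delta)\ge(r-2\sqrt\delta)^2.\qedhere$$
\end{proof}

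\begin{remark}
If $c\le\sigma$ and $\min\{n,N-1\}=1$, then \eqref{key} and \eqref{second} give $\beta\le c$. It follows that $r(\bar x)\le(1+(1-c)^{-1/2})\sqrt\delta$. If $N=1$, the QP is solved exactly, $P$ is constant, and the next remark applies.
\end{remark}

\begin{remark}\label{rem:continuous}
Suppose $c\le\sigma$ and the direction returned by the solver is a continuous function of $x$. Then $P$ is constant and $S=R$, so \eqref{key} is impossible. Hence $r(\bar x)\le2\sqrt\delta$. The fourth root is caused by variation of the QP error between nearby iterates.
\end{remark}

For comparison, we record what the usual argument \cite{psh,han,be} gives for the classical line search.

\begin{theorem}\label{th:classical}
With the classical line search and any $c,\sigma\in(0,1)$, every accumulation point satisfies $r(\bar x)\le2\sqrt\delta$.
\end{theorem}

\begin{proof}
Suppose $r(\bar x)>2\sqrt\delta$, and take $D,b,C$ from Lemma~\ref{lem:descent}. For $x_k\in D$ and $0<t\le1$, convexity of $\max_jl_j(x_k;\cdot)$ gives
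$$\Phi(x_k+tp_k)\le\Phi(x_k)-t\Delta(x_k;p_k)+o(t)\qquad(t\to0),$$
uniformly in $k$. Since $\Delta(x_k;p_k)\ge b$, all $t$ below a fixed threshold are accepted. Since $\|p_k\|\le C$, the accepted $t_k$ are bounded away from zero. So $\Phi$ decreases by a fixed amount at each of the infinitely many iterates in $D$. This contradicts $\Phi(x_k)\to\Phi(\bar x)$.
\end{proof}

\section{Lower Bounds}

In this section, we show that Theorem~\ref{th:upper} is sharp. Fix an integer $m\ge2$ and a number $B>0$, and assume $6\sqrt\delta\le B$. Write $x=(s,u)\in\R\times\R^m$, and let $e_j$ be the unit vector of the coordinate $u_j$. Every function in our examples has the form
$$f(x)=\frac12\|x\|^2+h(x),$$
where $h$ is affine and depends only on $u$. With $\xi=3\delta/B\le\sqrt\delta/2$, define for $1\le j\le m$
$$h_j=Bu_j-6\delta,\qquad h_j'=-\xi u_j-2\delta,\qquad h_j''=\sqrt\delta\,u_j.$$

\textbf{(P1)} consists of the $m+1$ functions given by $h_0=0$ and $h_1,\dots,h_m$.

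\textbf{(P2)} consists of the $3m$ functions given by $h_j,h_j',h_j''$, $1\le j\le m$.

A quadratic plus a maximum of coordinates is a classical hard instance for nonsmooth methods \cite[Section 3.2.1]{nesterov}. Both problems are of max-mean type: after a common constant is added, each function is half the mean squared distance from $x$ to two sample points.

In both problems, the primal objective of the QP at $x$ equals $\Phi(x+p)$. Hence $p^*(x)=x^*-x$, where $x^*$ is the unique minimizer of $\Phi$. The first coordinate of $x^*$ is zero, so
\begin{equation}\label{resid}
r(x)=\|x-x^*\|\ge|s|.
\end{equation}
If $\lambda$ assigns weight $\lambda_h$ to the function given by $h$, then $y=x+p(x;\lambda)$ and the gap are
\begin{equation}\label{ygap}
y=-\sum_h\lambda_h\nabla h,\qquad \gap(x;\lambda)=\max_hh(y)-\sum_h\lambda_hh(y).
\end{equation}
Neither depends on $x$.

For $\rho>0$, set
$$\nu=10\delta/B,\qquad x^\circ=(\rho,\nu,\dots,\nu).$$
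At $x^\circ$ we have $h_1=\dots=h_m=4\delta$, and every other $h$ is less than $2\delta$. Let $D$ be a closed ball centered at $x^\circ$, so small that on $D$ all coordinates are positive and the active functions are exactly the $f_j=\frac12\|x\|^2+h_j$ with $u_j$ largest. We shall shrink $D$ as needed.

Call $x\in D$ \textbf{generic} if $u_1,\dots,u_m$ are distinct. For a generic point, $j$ always denotes the index of the largest $u_i$, and $\gamma>0$ denotes the difference between the two largest. We first show that the solvers return directions of the form
\begin{equation}\label{dir}
p=-x-\eta e_j,\qquad 0<\eta\le B.
\end{equation}

\begin{lemma}\label{lem:solvers}
Let $x\in D$ be generic.
\begin{enumerate}
\item[(i)] In \textup{(P1)}, the direction \eqref{dir} comes from an admissible $\lambda$ whenever $\eta^2+6\delta\eta/B\le\delta$.
\item[(ii)] In \textup{(P1)}, the Frank--Wolfe solver returns \eqref{dir}, where $\eta$ does not depend on $x$ and $\eta/\sqrt\delta\to1$ as $\delta\to0$.
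\item[(iii)] In \textup{(P2)}, the active set solver returns \eqref{dir} with $\eta=\sqrt\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put weight $\eta/B$ on $h_j$ and the rest on $h_0$. Then $y=-\eta e_j$. At this point, $h_0=0$, $h_j=-B\eta-6\delta$, and $h_i=-6\delta$ for the other indices. So $h_0$ is the unique largest function, and the gap is $\eta^2+6\delta\eta/B$.

(ii) The solver starts at $h_j$. By the computation in (i), it selects $h_0$ in every iteration. Its $i$th iterate therefore has $\eta=2B/(i(i+1))$. It stops at the first $i$ with $\eta^2+6\delta\eta/B\le\delta$. As $\delta\to0$, this index tends to infinity and the ratio of consecutive values of $\eta$ tends to one. Hence $\eta/\sqrt\delta\to1$.

(iii) Full weight on $h_j$, $h_j'$ or $h_j''$ gives $y=-Be_j$, $\xi e_j$ or $-\sqrt\delta e_j$, respectively. With $i\ne j$, the values at these points are
$$\begin{array}{c|cccccc}
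y&h_j&h_j'&h_j''&h_i&h_i'&h_i''\\ \hline
-Be_j&-B^2-6\delta&\delta&-B\sqrt\delta&-6\delta&-2\delta&0\\
\xi e_j&-3\delta&-2\delta-\xi^2&\xi\sqrt\delta&-6\delta&-2\delta&0\\
-\sqrt\delta e_j&-B\sqrt\delta-6\delta&\xi\sqrt\delta-2\delta&-\delta&-6\delta&-2\delta&0
\end{array}$$
Recall that $\xi^2\le\delta/4$ and $\xi\sqrt\delta\le\delta/2$. A vertex is the unique solution on a working set if, at its own $y$, its function is strictly the largest in that set.

The solver starts in the first row. The gap exceeds $\delta$, and $h_j'$ enters. In the second row $h_j'>h_j$, so this row is the solution on the working set. The gap exceeds $2\delta$, and $h_j''$ enters. In the third row $h_j''$ exceeds both $h_j$ and $h_j'$, so this row is the next solution. Its gap is $\delta$, and the solver stops.
\end{proof}

Replacing $\sqrt\delta$ in $h_j''$ by a slightly smaller number makes the last gap strictly less than $\delta$ and leaves the path of the solver the same.

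Next, we follow the spread of the coordinates,
$$V(x)=\sum_{i=1}^m\Big(\max_{1\le l\le m}u_l-u_i\Big)\ge0.$$

\begin{lemma}\label{lem:step}
Let $x\in D$ be generic and let $p$ be given by \eqref{dir}. Suppose $\omega<c\eta$ satisfies
\begin{equation}\label{omega}
(1-c)\big(\|x\|^2+(B+\eta)u_j\big)\le B\omega.
\end{equation}
Then $\Phi'(x;p)<0$, and every $t>0$ that passes \eqref{test} satisfies
\begin{equation}\label{short}
t(c\eta-\omega)<(1-t)\gamma.
\end{equation}
In particular, $t<1$. Moreover,
\begin{equation}\label{spread}
V(x+tp)\le V(x)+t\eta-m\min\{t\eta,(1-t)\gamma\}.
\end{equation}
\end{lemma}

\begin{proof}
Set $a=\|x\|^2+(B+\eta)u_j$. Only $f_j$ is active at $x$, so
$$\Phi'(x;p)=\langle x+Be_j,p\rangle=-(a+B\eta)<0.$$
Let $u_i=u_j-\gamma$ be the second largest coordinate. By convexity of $f_i$,
\begin{align*}
\Phi(x+tp)-\Phi(x)&\ge f_i(x)-f_j(x)+t\langle x+Be_i,p\rangle\\
&=-B\gamma-t(a-B\gamma)=-ta-(1-t)B\gamma.
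\end{align*}
Hence \eqref{test} implies
$$t\big(cB\eta-(1-c)a\big)<(1-t)B\gamma,$$
and \eqref{short} follows from \eqref{omega}.

The step multiplies $u$ by $1-t$ and then lowers its $j$th coordinate by $t\eta$. The second operation lowers the sum of the coordinates by $t\eta$ and their maximum by $\min\{t\eta,(1-t)\gamma\}$. Therefore,
$$V(x+tp)=(1-t)V(x)+t\eta-m\min\{t\eta,(1-t)\gamma\},$$
which gives \eqref{spread}.
\end{proof}

\begin{lemma}\label{lem:trap}
Fix $\eta_0>0$ and $\theta\in(1/m,1]$. There is an open set $U$ with $x^\circ\in U\subset D$ and the following property. Every step from a generic point of $U$ that is as in Lemma~\ref{lem:step} and satisfies
\begin{equation}\label{good}
\eta\ge\eta_0,\qquad (1-t)\gamma\ge\theta t\eta
\end{equation}
ends in $U$. Any infinite sequence of such steps converges to a point of $D$.
\end{lemma}

\begin{proof}
By \eqref{spread}, such a step reduces $V$ by at least $(m\theta-1)\eta_0t$. Since $\|p\|\le B+\max_{x\in D}\|x\|$, there is a constant $C$ such that
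$$\|tp\|\le C\big(V(x)-V(x+tp)\big).$$
Thus $\|x-x^\circ\|+CV(x)$ does not increase. Let $U$ be the set where this quantity is less than the radius of $D$. It is open, and it contains $x^\circ$ because $V(x^\circ)=0$. A sequence of such steps has length at most $CV(x_0)$, so it converges.
\end{proof}

\begin{theorem}\label{th:solvers}
Suppose $mc>1$ and
$$0<\kappa<\frac{c-1/m}{1-c}.$$
Apply Algorithm X to \textup{(P1)} with the Frank--Wolfe solver, or to \textup{(P2)} with the active set solver. For every sufficiently small $\delta$, there is a nonempty open set $U$ such that, for almost every $x_0\in U$, the iterates converge to a point $\bar x$ with
\begin{equation}\label{lower}
r(\bar x)=\|\bar x-x^*\|\ge\sqrt{\kappa B}\;\delta^{1/4},\qquad \Gamma(\bar x)\le B+O(\delta^{1/4}).
\end{equation}
\end{theorem}

\begin{proof}
Choose $\kappa'>\kappa$ in the same range, and set $\rho=\sqrt{\kappa'B}\,\delta^{1/4}$. Let $\eta$ be the value given by Lemma~\ref{lem:solvers}. Since $\eta/\sqrt\delta\to1$, for small $\delta$ we have
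\begin{equation}\label{trap}
(1-c)\big(\rho^2+m\nu^2+(B+\eta)\nu\big)<(c-1/m)B\eta.
\end{equation}
We can therefore choose $\omega\in(0,(c-1/m)\eta)$ and shrink $D$ so that \eqref{omega} holds on $D$. Shrink it further so that $s\ge\sqrt{\kappa B}\,\delta^{1/4}$ and $\|x-x^\circ\|\le\rho$ on $D$. By \eqref{short}, every step from a generic point satisfies \eqref{good} with $\eta_0=\eta$ and $\theta=c-\omega/\eta>1/m$.

Take $U$ from Lemma~\ref{lem:trap}. If $x_0\in U$ and all iterates are generic, then they converge to some $\bar x\in D$. The bounds \eqref{lower} follow from \eqref{resid} and $\Gamma(\bar x)\le B+\|\bar x\|$.

It remains to exclude ties. Since $t<1$, each step from a generic point applies one of the countably many maps
$$x\mapsto x-\alpha\frac{x+\eta e_j}{\|x+\eta e_j\|},\qquad 1\le j\le m,\quad\alpha\in\{1,\sigma,\sigma^2,\dots\},$$
on the region $\|x+\eta e_j\|>\alpha$. There the map is a radial shift, and is a diffeomorphism onto its image. If a run from $U$ meets a first nongeneric point, then $x_0$ lies in the preimage of a hyperplane $u_i=u_l$ under a finite composition of these maps. The union of all such preimages has measure zero.
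\end{proof}

\begin{remark}
The argument needs only $6\sqrt\delta\le B$ and \eqref{trap} to trap the iterates near $x^\circ$, so it applies to the default values $c=\sigma=1/2$ and $\delta=10^{-7}$. Take \textup{(P2)} with $m=3$, which has nine quadratics on $\R^4$. Then \eqref{trap} reads
$$\rho^2+3\nu^2+(B+\sqrt\delta)\nu<B\sqrt\delta/3,$$
where $\sqrt\delta/3>1.05\times10^{-4}$. This holds for $(B,\rho)=(1,10^{-2})$ and for $(B,\rho)=(10^4,1)$. In the second case, the iterates converge to a point at distance more than $0.99$ from the minimizer, for almost every start in a small open set. With the classical line search, every accumulation point lies within $6.4\times10^{-4}$ of the minimizer by Theorem~\ref{th:classical}.
\end{remark}

\begin{remark}
In these runs, $\|x_k+p_k-x^*\|\le\sqrt\delta$ for every $k$, by Lemma~\ref{lem:qp}. They also satisfy
$$\gap(x_k;\lambda^k)\le\frac{\sqrt\delta}{\kappa B}\,\|p_k\|^2.$$
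So no fixed relative tolerance, however small, guarantees that limit points are stationary.
\end{remark}

If the admissible vectors may be chosen freely, the condition $mc>1$ can be relaxed to the condition $mc>\sigma$ that appears in Theorem~\ref{th:upper}.

\begin{theorem}\label{th:steer}
Suppose $mc>\sigma$ and
$$0<\kappa<\sigma\,\frac{c-\sigma/m}{1-c}.$$
For every sufficiently small $\delta$, some run on \textup{(P1)} converges to a point satisfying \eqref{lower}.
\end{theorem}

\begin{proof}
Choose $\kappa'>\kappa$ and $0<\sigma_1<\sigma<\sigma_2<1$ such that
$$(1-c)\kappa'<\sigma_1(c-\sigma_2/m),$$
and set $\rho=\sqrt{\kappa'B}\,\delta^{1/4}$. Let $\eta_1$ be the positive root of $\eta^2+6\delta\eta/B=\delta$, and set $\eta_0=\sigma_1\eta_1$. By Lemma~\ref{lem:solvers}(i), every $\eta\in[\eta_0,\eta_1]$ is available.

Since $\eta_1/\sqrt\delta\to1$, for small $\delta$ we can choose
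$$0<\omega<(c-\sigma_2/m)\eta_0$$
and shrink $D$ so that \eqref{omega} holds on $D$ for all these $\eta$. Shrink $D$ further so that on it $\gamma\le\omega$, $s\ge\sqrt{\kappa B}\,\delta^{1/4}$ and $\|x-x^\circ\|\le\rho$. Take $U$ from Lemma~\ref{lem:trap} with
$$\theta=\min\Big\{1,\frac{c-\omega/\eta_0}{\sigma_2}\Big\}>\frac1m.$$
It suffices to show that at every generic $x\in U$, some $\eta$ gives a step that satisfies \eqref{good} and ends at a generic point.

By \eqref{short}, the accepted step length satisfies
$$\alpha<T(\eta):=\frac{\gamma\,\|x+\eta e_j\|}{\gamma+c\eta-\omega}.$$
Since $u_j>0$ and $\gamma\le\omega$,
$$\frac{T(\eta_0)}{T(\eta_1)}\ge\frac{\|x\|}{\|x\|+\eta_1}\cdot\frac1{\sigma_1}.$$
The right side exceeds $1/\sigma$ for small $\delta$, because $\eta_1/\|x\|=O(\delta^{1/4})$ uniformly on $D$. Hence $T(\eta_1)<\sigma^q<T(\eta_0)$ for some integer $q$. By continuity, there is an open interval of values $\eta\in[\eta_0,\eta_1]$ for which
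$$\sigma^{q+1}/\sigma_2<T(\eta)<\sigma^q.$$
For any such $\eta$, the accepted $\alpha$ is a power of $\sigma$ less than $\sigma^q$. So $\alpha\le\sigma^{q+1}<\sigma_2T(\eta)$, that is,
$$t(c\eta-\omega)<(\sigma_2-t)\gamma\le\sigma_2(1-t)\gamma.$$
This proves \eqref{good}.

The new point fails to be generic only if $t\eta=(1-t)(u_j-u_i)$ for some $i\ne j$. This equation is equivalent to
$$\alpha\eta=\big(\|x+\eta e_j\|-\alpha\big)(u_j-u_i).$$
The function $\eta\mapsto\|x+\eta e_j\|$ is strictly convex because $s>0$. So for each $i$ and each power $\alpha$ of $\sigma$, there are at most two solutions $\eta$. We choose $\eta$ in the interval outside this countable set.
\end{proof}

We can now state the main result. Let $\mathcal R_{n,N}(\delta)$ be the supremum of $r(\bar x)$ over all problems with $n$ variables and $N$ functions satisfying \textbf{(H1)} and \textbf{(H2)}, all runs, and all accumulation points $\bar x$ with $\Gamma(\bar x)\le1$.

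\begin{theorem}\label{th:main}
Suppose $0<c\le\sigma<1$. Then, as $\delta\to0$,
$$\sup_{n,N}\mathcal R_{n,N}(\delta)=(1+o(1))\sqrt{\frac c{1-c}}\;\delta^{1/4}.$$
Moreover, let $n\ge N\ge3$ and $m=N-1$.
\begin{enumerate}
\item[(i)] If $mc\le\sigma$, then $\sqrt\delta\le\mathcal R_{n,N}(\delta)\le2\sqrt\delta$ for $0<\delta\le1$.
\item[(ii)] If $mc>\sigma$, then
$$\sigma\Big(1-\frac1m\Big)K_m\le\liminf_{\delta\to0}\frac{\mathcal R_{n,N}(\delta)^2}{\sqrt\delta}\le\limsup_{\delta\to0}\frac{\mathcal R_{n,N}(\delta)^2}{\sqrt\delta}\le K_m.$$
\end{enumerate}
\end{theorem}

\begin{proof}
The quantity $\mathcal R_{n,N}$ is nondecreasing in $n$ and $N$, since we may add unused variables and repeat a function with weight zero. All the upper bounds therefore follow from Theorem~\ref{th:upper}.

For $B<1$ and small $\delta$, the points in \eqref{lower} have $\Gamma(\bar x)\le1$. So Theorem~\ref{th:solvers}, with $B$ and $\kappa$ tending to their upper limits, gives
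$$\liminf_{\delta\to0}\frac{\mathcal R_{m+1,m+1}(\delta)^2}{\sqrt\delta}\ge\frac{c-1/m}{1-c}\qquad(m>1/c).$$
Letting $m\to\infty$ proves the first assertion. In the same way, Theorem~\ref{th:steer} gives the lower bound in (ii), because
$$\frac{c-\sigma/m}{1-c}=\Big(1-\frac1m\Big)K_m.$$

For the lower bound in (i), take $\|x_0\|=\sqrt\delta$ and
$$f_1(x)=\frac12\|x\|^2,\qquad f_2(x)=\frac12\|x-x_0\|^2-\frac\delta2.$$
The minimizer is $0$ and both Hessians are the identity, so $r(x_0)=\sqrt\delta$. Also $\Gamma(x_0)=\sqrt\delta\le1$. The vector $\lambda=(0,1)$ gives $p=0$ with gap $\delta$. Hence the constant sequence $x_k=x_0$ is a run.
\end{proof}

\section{Conclusions}

For $c\le\sigma$, solving the QP to a duality gap $\delta$ gives the Xu--Xuan algorithm a worst-case accuracy of order $\delta^{1/4}$, with the sharp constant $\sqrt{c/(1-c)}$ over all problem sizes when the active gradients have norm at most $1$. The loss already occurs on max-mean problems with identity Hessians and with ordinary cold-started solvers. Replacing the directional derivative in the line search by the model decrease restores the order $\delta^{1/2}$.

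Some cases remain open. For $2\le n<N$, Theorems~\ref{th:upper} and~\ref{th:steer} do not decide the exponent when $\sigma/n<c\le\sigma/(n-1)$. For fixed $n\ge N$, we have determined the constant only up to the factor in Theorem~\ref{th:main}. We also prove no lower bound for interior point or warm-started solvers, and Remark~\ref{rem:continuous} shows that the choice of solver can matter.

\begin{thebibliography}{99}

\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.

\bibitem{ao} A. Asl and M. L. Overton. Analysis of the gradient method with an Armijo--Wolfe line search on a class of non-smooth convex functions. \emph{Optim. Methods Softw.}, 35:223--242, 2020.

\bibitem{blpp} S. Bonettini, I. Loris, F. Porta and M. Prato. Variable metric inexact line-search-based methods for nonsmooth optimization. \emph{SIAM J. Optim.}, 26:891--921, 2016.

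\bibitem{be} J. V. Burke and A. Engle. Line search and trust-region methods for convex-composite optimization. arXiv:1806.05218, 2018.

\bibitem{dp} D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 178:503--558, 2019.

\bibitem{fw} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{han} S.-P. Han. Variable metric methods for minimizing a class of nondifferentiable functions. \emph{Math. Program.}, 20:1--13, 1981.

\bibitem{jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{Proc. ICML}, 2013.

\bibitem{ls} M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. In \emph{Proc. SODA}, 2010.

\bibitem{nesterov} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

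\bibitem{psh} B. N. Pshenichnyj. \emph{The Linearization Method for Constrained Optimization}. Springer, 1994.

\bibitem{wolfe75} P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. \emph{Math. Program. Study}, 3:145--173, 1975.

\bibitem{wolfe76} P. Wolfe. Finding the nearest point in a polytope. \emph{Math. Program.}, 11:128--149, 1976.

\bibitem{xx19} Q. Xu and X. Xuan. Nonlinear regression without i.i.d.\ assumption. \emph{Probab. Uncertain. Quant. Risk}, 4, 2019.

\bibitem{xx25} Q. Xu and X. Xuan. A robust algorithm for non-IID machine learning problems with convergence analysis. arXiv preprint, July 2025.

\end{thebibliography}

\end{document}
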